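# A Limited Memory BFGS Algorithm with Constant Regularization and Small Steps Almost Always Avoids Strict Saddle Points, with an Application to the Largest Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Yang and Xiao proved that a limited memory BFGS algorithm with the Li–Fukushima secant equation and an Armijo line search satisfies $\liminf\|\nabla f(x_k)\|=0$ on non-convex problems. Their theorem does not exclude saddle points. We prove a second-order theorem for the same algorithm, for every memory size and a restricted range of the other parameters. The objective is assumed to have a locally Lipschitz Hessian and a bounded level set. The regularization must have exponent $\mu=0$ and exceed the negative curvature of the objective, the initial matrix must be a small multiple of the identity, and the trial steplength must be small. Then the starting points that lead to a strict saddle point form a set of measure zero. No perturbation, restart or Hessian information is used. For Auchmuty's quartic function, with parameters in this range, the iterates converge R-linearly to a leading eigenvector from every suitably normalized starting point that is not orthogonal to the leading eigenspace. An example shows that the avoidance theorem does not extend to any exponent $\mu\ge1$.

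**Key words:** non-convex minimization, limited memory BFGS method, Armijo line search, strict saddle point, largest eigenvalue problem.

**AMS subject classifications:** 90C53, 90C26, 65K05, 65F15

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly non-convex. Write $g=\nabla f$ and $g_k=g(x_k)$. A quasi-Newton method for (1.1) takes steps $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-H_kg_k$. In the limited memory BFGS (L-BFGS) method [8], the matrix $H_k$ is built from an initial matrix $H_0$ and the last $m$ pairs $s_i=x_{i+1}-x_i$, $y_i=g_{i+1}-g_i$.

Without convexity, $s_k^\top y_k$ may be negative. Li & Fukushima [7] therefore replaced $y_k$ by

$$\widehat y_k=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^\top y_k}{\|s_k\|^2},0\Big\}, \tag{1.2}$$

where $\bar C>0$ and $\mu\ge0$ is an integer. Xiao, Li & Wei [15] combined this secant equation with L-BFGS and a Wolfe line search. Shi, Yang & Xiao [14, Theorem 3.1] used an Armijo line search instead. They proved $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous.

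Later work gives stronger first-order results for other variants. Mannel [9] uses cautious updating to make every cluster point critical. He also obtains linear convergence when $f$ is strongly convex with Lipschitz gradient near a cluster point. Proximal variants are treated by vom Dahl, De Marchi & Kanzow [3]. First-order guarantees do not distinguish a minimizer from a saddle point.

The distinction matters in the application of [14]. There the largest eigenvalue $\lambda_1$ of a symmetric positive definite matrix $A$ is computed by minimizing Auchmuty's function [2]

$$f(x)=\tfrac14\|x\|^4-\tfrac12x^\top Ax. \tag{1.3}$$

Every eigenvalue of $A$ gives critical points of (1.3). The authors of [14] observed convergence to $\lambda_1$ numerically and pointed out that their theory does not guarantee it.

For gradient descent with a small constant step, avoidance of strict saddle points from almost every start is known; see Lee et al. [5] and Panageas & Piliouras [13]. O'Neill & Wright [12] treated the heavy-ball method with a slightly modified initialization. Muşat & Boumal treated gradient descent with a stabilized Armijo rule [10], and predetermined sequences of iteration maps [11]. The avoidance theorem of Zeng et al. [16] for a Newton-type method uses exact Hessians. We know of no published result of this kind for a deterministic L-BFGS method.

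Two obstacles prevent a direct use of the stable manifold theorem. First, $H_k$ depends on the *directions* of earlier steps, so the iteration is in general not differentiable at a critical point. Second, the state consists of $m+1$ iterates, while only $x_0$ is free. A null set of states could therefore contain every state that the algorithm reaches.

This paper overcomes both obstacles for the algorithm of [14]. Suppose that $f$ has a locally Lipschitz Hessian and that $\nabla^2f\succeq-\ell I$ on a bounded level set. Take any memory $m$, the exponent $\mu=0$ and any $\bar C>\ell$. Let $H_0$ be a sufficiently small multiple of $I$, and then take the trial steplength sufficiently small. We prove the following for starting points in the level set.

- The starting points that lead to a strict saddle point form a set of Hausdorff dimension at most $n-1$. The saddle points may be degenerate or non-isolated. If $f$ is real analytic, almost every run converges to a critical point with positive semidefinite Hessian (Theorem 3.1).
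- For (1.3), with normalized $x_0$, the algorithm finds $\lambda_1$ if and only if $x_0$ is not orthogonal to the leading eigenspace. The admissible parameters depend on $A$ only through an upper bound for $\lambda_1$ (Theorem 3.2).

These conclusions are stronger than that of [14], but they need more smoothness and do not cover all parameter values. In our range the Armijo test accepts the first trial step, and we claim no speed-up over gradient descent. The restriction $\mu=0$ cannot be dropped (Proposition 4.1).

The proof compares two runs by means of an indefinite quadratic form. Invariant cones and quadratic forms of this type are classical in dynamical systems [4, 6], and our covering argument for non-isolated saddle points comes from [13]. The new ingredients are the strong monotonicity of the map $s\mapsto\widehat y$ and a resulting dissipation inequality for the difference of two L-BFGS runs.

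Section 2 collects background. Section 3 states the algorithm, proves the convergence theorem and applies it to eigenvalues. Section 4 treats $\mu\ge1$, and Section 5 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

## 2. Preliminaries

The *Morse index* of a critical point $x^*$ is the number of negative eigenvalues of $\nabla^2f(x^*)$, counted with multiplicity. A critical point of positive index is a *strict saddle point*. This includes non-degenerate local maximizers.

We use one result on the convergence of iterates.

**Theorem 2.1** ([1, Theorem 3.2]). *Let $f$ be real analytic and let $\{x_k\}$ be bounded. Suppose that, for some $\varsigma>0$ and all $k$,*

$$f(x_k)-f(x_{k+1})\ge\varsigma\|g_k\|\,\|x_{k+1}-x_k\|,$$

*and that $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$. Then $\{x_k\}$ converges.*

The function (1.3) has

$$g(x)=\|x\|^2x-Ax,\qquad \nabla^2f(x)=\|x\|^2I+2xx^\top-A. \tag{2.1}$$

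Its critical points are $0$ and the eigenvectors $x$ whose eigenvalue is $\|x\|^2$. Those with $\|x\|^2=\lambda_1$ are the global minimizers [2, Theorem 12].

We also use, without further mention, the following inequality for nonzero vectors:

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.$$

## 3. Algorithm and its convergence

Fix the memory $m\ge1$ and a number $\Lambda\ge1$. The positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $m$ and $\Lambda$. The constants $c_\gamma$, $C_\gamma$ may also depend on a parameter $\gamma\in(0,1]$. All of them may change from line to line.

### 3.1. The modified secant equation

Let $\mathcal G$ be the convex set of symmetric matrices $G$ with $\|G\|\le\Lambda$ and $G+I\succeq\Lambda^{-1}I$. For $G\in\mathcal G$ put $T_G(0)=0$ and

$$T_G(d)=Gd+\big(1+\max\{-q(d),0\}\big)d,\qquad q(d)=\frac{d^\top Gd}{\|d\|^2}.$$

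If $\mu=0$, $\bar C=1$ and $y_k=Gs_k$, then (1.2) reads $\widehat y_k=T_G(s_k)$. The definition gives, for all real $t$,

$$T_G(td)=tT_G(d),\qquad d^\top T_G(d)\ge\|d\|^2,\qquad \|T_G(d)-T_{G'}(d)\|\le2\|G-G'\|\,\|d\|. \tag{3.1}$$

**Lemma 3.1.** *For $G\in\mathcal G$, the map $T=T_G$ is a bijection of $\mathbb R^n$, and*

$$(d-d')^\top\big(T(d)-T(d')\big)\ge\Lambda^{-1}\|d-d'\|^2,\qquad \|T(d)-T(d')\|\le5\Lambda\|d-d'\|.$$

*Proof.* Where $q\ge0$, the map $T$ agrees with the linear map $G+I$, which satisfies both bounds. Where $q\le0$, it agrees with $(G+I)d-q(d)d$. Put $w=d/\|d\|$ and $h=Gw-qw$, so that $h\perp w$. The Jacobian of the second map is

$$G+(1-q)I-2wh^\top .$$

Its norm is at most $5\Lambda$. On a vector $z=aw+v$ with $v\perp w$, its quadratic form equals

$$a^2+2ah^\top v+v^\top(G+I)v-q\|v\|^2-2ah^\top v\ \ge\ \Lambda^{-1}\|z\|^2 .$$

A segment that misses the origin splits into at most three pieces on each of which one formula for $T$ holds. Integration along these pieces gives both inequalities. For a segment through the origin they follow from homogeneity. Finally, $d\mapsto d-t(T(d)-b)$ is a contraction for small $t>0$, so $T(d)=b$ has exactly one solution. □

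Next we describe the L-BFGS matrices. Let $w_1,\dots,w_j$ be unit vectors and $G_1,\dots,G_j\in\mathcal G$, where $1\le j\le m$. Put

$$\tau_i=T_{G_i}(w_i),\quad \sigma_i=w_i^\top\tau_i,\quad V_i=I-\frac{\tau_iw_i^\top}{\sigma_i},\quad \Pi_i=I-w_iw_i^\top . \tag{3.2}$$

Then $1\le\sigma_i\le\|\tau_i\|\le5\Lambda$, and

$$\Pi_iV_i=V_i,\qquad V_i\Pi_i=\Pi_i. \tag{3.3}$$

Starting from $H^{(0)}=\gamma I$, define $H^{(i)}=V_i^\top H^{(i-1)}V_i+w_iw_i^\top/\sigma_i$ and $H=H^{(j)}$.

**Lemma 3.2.** *The matrix $H$ has the following properties.*

*(a) $H\tau_j=w_j$ and $c\gamma I\preceq H\preceq CI$.*

*(b) If $H'$ is built in the same way from $(w_i',G_i')_{i\le j}$, then*

$$\|H-H'\|\le C\sum_{i\le j}\big(\|w_i-w_i'\|+\|G_i-G_i'\|\big).$$

*(c) If $\|w_{i+1}-w_i\|\le\vartheta$ for all $i<j$, then*

$$H=\frac{w_jw_j^\top}{\sigma_j}+V_j^\top KV_j,\qquad K=K^\top=\Pi_jK\Pi_j,\qquad \|K-\gamma\Pi_j\|\le C(\gamma\vartheta+\vartheta^2).$$

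*Proof.* The secant equation follows from $V_j\tau_j=0$, and the upper bound from $\|V_i\|\le6\Lambda$. The direct BFGS formula gives $(H^{(i)})^{-1}\preceq(H^{(i-1)})^{-1}+\tau_i\tau_i^\top/\sigma_i$, which yields the lower bound.

Part (b) holds because $H$ is a sum of at most $m+1$ products of bounded factors, each Lipschitz in $(w_i,G_i)$ by (3.1) and Lemma 3.1.

For (c), let $K^{(i)}=\Pi_iH^{(i-1)}\Pi_i$. Then $K^{(1)}=\gamma\Pi_1$. By (3.3), $H^{(i)}=V_i^\top K^{(i)}V_i+w_iw_i^\top/\sigma_i$, and hence

$$K^{(i+1)}=(V_i\Pi_{i+1})^\top K^{(i)}(V_i\Pi_{i+1})+\frac{(\Pi_{i+1}w_i)(\Pi_{i+1}w_i)^\top}{\sigma_i}.$$

Since $\|\Pi_{i+1}w_i\|\le\vartheta$, we have $V_i\Pi_{i+1}=\Pi_{i+1}+O(\vartheta)$. Using $\Pi_iV_i=V_i$ again,

$$\|K^{(i+1)}-\gamma\Pi_{i+1}\|\le C\|K^{(i)}-\gamma\Pi_i\|+C(\gamma\vartheta+\vartheta^2).$$

Take $K=K^{(j)}$. □

### 3.2. Algorithm

The following is the method of [14, Algorithms 3.1 and 3.2].

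**Algorithm 3.1.**

**Step 0.** Take $x_0$, $H_0\succ0$, $m\ge1$, $\bar C>0$, $\mu\ge0$, $\tilde\alpha>0$ and $\delta,\rho\in(0,1)$. Put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

**Step 2.** Let $\alpha_k$ be the first of $\tilde\alpha,\tilde\alpha\rho,\tilde\alpha\rho^2,\dots$ for which $f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^\top d_k$.

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$ and form $\widehat y_k$ by (1.2).

**Step 4.** Obtain $H_{k+1}$ from $H_0$ by applying, for $i=\max\{0,k-m+1\},\dots,k$, the update

$$H\leftarrow\Big(I-\frac{s_i\widehat y_i^\top}{s_i^\top\widehat y_i}\Big)H\Big(I-\frac{\widehat y_is_i^\top}{s_i^\top\widehat y_i}\Big)+\frac{s_is_i^\top}{s_i^\top\widehat y_i}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

A run that stops is regarded as converging to its last iterate.

### 3.3. Global convergence

**Assumption 3.1.** *The function $f$ is twice differentiable with locally Lipschitz Hessian, and $\mathcal L=\{x:f(x)\le\bar f\}$ is nonempty and bounded for a given $\bar f$.*

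Choose constants $L>0$ and $M,\Gamma,\ell\ge0$ as follows. On the convex hull of $\mathcal L$, the Hessian is $M$-Lipschitz and $\|\nabla^2f\|\le L$. On $\mathcal L$, we have $\|g\|\le\Gamma$ and $\nabla^2f\succeq-\ell I$.

**Assumption 3.2.** *The parameters satisfy $\mu=0$, $\bar C>\ell$, $(L+\bar C)/(\bar C-\ell)\le\Lambda$, and*

$$H_0=\frac{\gamma}{\bar C}I,\quad 0<\gamma\le\gamma_0(m,\Lambda),\qquad \eta:=\tilde\alpha\Big(\frac L{\bar C}+\frac{M\Gamma}{\bar C^2}\Big)\le\eta_0(m,\Lambda,\gamma,\delta).$$

The positive thresholds $\gamma_0\le1$ and $\eta_0\le\gamma$ are determined by finitely many smallness requirements in the proofs below. They depend only on the displayed arguments. In particular they do not depend on $n$ or on the saddle points of $f$.

Both assumptions are in force throughout this subsection. Replacing $(f,H_0,\bar C)$ by $(f/\bar C,\bar CH_0,1)$ leaves the iterates unchanged, so we take $\bar C=1$ in the lemmas and proofs. Then $\nabla^2f(x)\in\mathcal G$ on $\mathcal L$. We write $\alpha=\tilde\alpha$ and $R=L+M\Gamma$, so that $\eta=\alpha R$.

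In the lemmas, every run starts at a non-critical point of $\mathcal L$. Put

$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad T_k=T_{G_k},\qquad w_k=\frac{d_k}{\|d_k\|},$$

and define $\tau_k,\sigma_k,V_k,\Pi_k$ by (3.2).

**Lemma 3.3.** *Every run is infinite. For all $k$ we have $\alpha_k=\alpha$, $[x_k,x_{k+1}]\subset\mathcal L$, $G_k\in\mathcal G$, $c\gamma I\preceq H_k\preceq CI$, and*

$$\|g_{k+1}-g_k\|\le C\eta\|g_k\|,\qquad \|G_{k+1}-G_k\|\le C\eta. \tag{3.4}$$

*Proof.* We argue by induction. The BFGS update is unchanged when both members of a pair are multiplied by the same scalar. Hence, if $G_i\in\mathcal G$ for $i<k$, Lemma 3.2 gives the bounds on $H_k$. In particular $\|d_k\|^2\le-Cg_k^\top d_k$.

As long as $0<t\le\alpha$ and $[x_k,x_k+td_k]\subset\mathcal L$, we have for small $\eta$

$$f(x_k+td_k)\le f(x_k)+(1-C\eta)\,t\,g_k^\top d_k\le f(x_k)+\delta t\,g_k^\top d_k<\bar f .$$

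The segment lies in $\mathcal L$ for small $t$, because $d_k$ is a descent direction. The strict inequality extends this to $t=\alpha$. Thus $\alpha_k=\alpha$ and $G_k\in\mathcal G$.

Finally, $\|s_k\|\le C\alpha\|g_k\|$ gives (3.4). For small $\eta$ this implies $g_{k+1}\neq0$. □

By (3.4), gradient norms at indices that differ by at most $m$ are comparable. Define the residual

$$r_k=g_{k+1}+T_k(d_k).$$

The secant equation $H_{k+1}T_k(d_k)=d_k$ gives

$$d_{k+1}=d_k-H_{k+1}r_k. \tag{3.5}$$

The next lemma shows that $r_k$ becomes small relative to $g_k$. So, after an initial phase, $d_k$ approximates the regularized Newton direction $-(G_k+t_kI)^{-1}g_k$.

**Lemma 3.4.** *For all $k$,*

$$H_{k+1}=\frac{w_kw_k^\top}{\sigma_k}+V_k^\top K_kV_k,\qquad K_k=\Pi_kK_k\Pi_k=\gamma\Pi_k+O(\gamma^2). \tag{3.6}$$

*Moreover, there is a sequence $\varepsilon_k=C[(1-c\gamma)^k+\eta/\gamma]$, the same for all runs, such that*

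$$\|r_k\|\le\varepsilon_k\|g_k\|,\qquad \|w_{k+1}-w_k\|\le C_\gamma\varepsilon_k. \tag{3.7}$$

*Proof.* Put $p_k=-g_{k+1}/\|g_{k+1}\|$, $\varphi_k=w_k^\top p_k$ and $\varphi_*=1/(20\Lambda)$. By (3.4), $\|p_{k+1}-p_k\|\le C\eta$ and $\varphi_0\ge1-C\eta$. We omit the index $k$ where no confusion can arise.

We first show by induction that $\varphi_k\ge\varphi_*$ and that $\|w_{i+1}-w_i\|\le C_1\gamma$ for $i<k$, where $C_1=720\Lambda^3/\varphi_*$. Under this hypothesis, Lemma 3.2(c) gives (3.6), and $\|K\|\le2\gamma$ for small $\gamma$. Now

$$\frac{d_{k+1}}{\|g_{k+1}\|}=\frac\varphi\sigma w+V^\top KVp. \tag{3.8}$$

So $w_{k+1}$ is the normalization of $w+\xi$, where $\xi=(\sigma/\varphi)V^\top KVp$. Hence $\|w_{k+1}-w\|\le2\|\xi\|\le C_1\gamma$. More precisely, $w_{k+1}=w+\Pi\xi+O(\|\xi\|^2)$, and (3.3) gives

$$w_{k+1}=w+\gamma\frac\sigma\varphi Vp+O(\gamma^2\|Vp\|). \tag{3.9}$$

If $\varphi\le2\varphi_*$, then $p^\top Vp\ge1-5\Lambda\varphi\ge1/2$. Since $\sigma/\varphi\ge1$, we get $\varphi_{k+1}\ge\varphi+\gamma/2-C\gamma^2-C\eta$. If $\varphi>2\varphi_*$, then $\varphi_{k+1}\ge2\varphi_*-C_1\gamma-C\eta$. In both cases $\varphi_{k+1}\ge\varphi_*$ when $\gamma$, and then $\eta$, are small. This closes the induction.

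Next let $d^*=T_k^{-1}(p)$, so that $1/(5\Lambda)\le\|d^*\|\le1$. Put

$$w_k^*=\frac{d^*}{\|d^*\|},\qquad a_k=\|w_k-w_k^*\|,\qquad \widehat d=\frac\varphi\sigma w .$$

The vector $Vp=T_k(d^*)-T_k(\widehat d)$ is orthogonal to $w$. Lemma 3.1 therefore gives

$$\Lambda^{-1}\|d^*-\widehat d\|^2\le (d^*)^\top Vp=(\Pi d^*)^\top Vp\le5\Lambda a_k\|d^*-\widehat d\|.$$

Also $a_k\le C\|d^*-\widehat d\|$, because $\widehat d$ is a positive multiple of $w$. Consequently

$$\|d^*-\widehat d\|+\|Vp\|\le Ca_k,\qquad (w_k^*)^\top Vp\ge ca_k^2. \tag{3.10}$$

By (3.9) and (3.10),

$$\|w_{k+1}-w_k^*\|^2=a_k^2-2\gamma\frac\sigma\varphi(w_k^*)^\top Vp+O(\gamma^2a_k^2)\le(1-c\gamma)^2a_k^2 .$$

Lemma 3.1, (3.1) and (3.4) give $\|w_{k+1}^*-w_k^*\|\le C\eta$. Thus $a_{k+1}\le(1-c\gamma)a_k+C\eta$, and

$$a_k\le2(1-c\gamma)^k+C\eta/\gamma .$$

From (3.8) and (3.10) we get $d_{k+1}/\|g_{k+1}\|=d^*+O(a_k)$. Applying $T_k$ and using (3.4) gives $\|r_{k+1}\|\le C(a_k+\eta)\|g_{k+1}\|$. Together with $\|r_0\|\le C\|g_0\|$, this proves the first bound in (3.7). The second follows from (3.5) and $\|d_k\|\ge c\gamma\|g_k\|$. □

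We now compare two arbitrary runs. Quantities of the second run carry a prime, and $\Delta$ denotes a difference, as in $\Delta x_k=x_k-x_k'$. Put

$$X_k=\|\Delta x_k\|,\qquad D_k=\|\Delta d_k\|,\qquad v_k=\Pi_k\Delta d_k,\qquad h_k=M\|g_k'\|(X_k+X_{k+1}),$$

with $h_{-1}=0$. Note that $\|\Delta G_k\|\,\|g_k'\|\le h_k$. The error terms will be measured by

$$E_k=\varepsilon_k\|\Delta g_{k+1}\|+\sum_{i=\max\{0,k-m+1\}}^k(\varepsilon_kD_i+h_i).$$

**Lemma 3.5.** *With $b=\Delta g_{k+1}$, the following inequalities hold for every $k$:*

$$D_{k+1}\le C_\gamma(\|v_k\|+\|b\|+E_k), \tag{3.11}$$

$$\|v_{k+1}\|\le\Big(1-\frac\gamma{2\Lambda}\Big)\|v_k\|+C_\gamma(\|b\|+E_k), \tag{3.12}$$

$$b^\top\Delta d_{k+1}+\frac{\|v_{k+1}\|^2-\|v_k\|^2}{2\gamma}\le-c\gamma\|b\|^2+C_\gamma E_k(D_k+\|b\|+E_k). \tag{3.13}$$

*Proof.* Subtracting (3.5) for the two runs gives

$$\Delta d_{k+1}=\Delta d_k-H_{k+1}\big(b+T_k(d_k)-T_k(d_k')\big)+e,$$

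where

$$e=-H_{k+1}\big(T_k(d_k')-T_k'(d_k')\big)-(\Delta H_{k+1})r_k' .$$

We have $\|\Delta w_i\|\le C_\gamma D_i/\|g_i'\|$, and $\|r_k'\|\le C\varepsilon_k\|g_i'\|$ for every index $i$ in the memory. Hence (3.1) and Lemma 3.2(b) give $\|e\|\le C_\gamma E_k$.

By homogeneity there is a unique multiple $\zeta$ of $w_k$ such that

$$u:=b+T_k(\zeta)-T_k(d_k')$$

is orthogonal to $w_k$. Put $z=\zeta-d_k'$, so that $\Pi_kz=v_k$. The secant equation gives $H_{k+1}(T_k(d_k)-T_k(\zeta))=d_k-\zeta$, and (3.6) gives $H_{k+1}u=V_k^\top K_ku$. Omitting the index $k$, we obtain

$$\Delta d_{k+1}=z-V^\top Ku+e. \tag{3.14}$$

Lemma 3.1 yields

$$v^\top u=z^\top u\ge z^\top b+\Lambda^{-1}\|z\|^2,\qquad \|u-b\|\le5\Lambda\|z\|. \tag{3.15}$$

Since $\|v\|\le\|z\|$, these relations imply $\|z\|+\|u\|\le C(\|v\|+\|b\|)$. This proves (3.11).

Now apply $\Pi_k$ to (3.14). By (3.7) we have $\|\Pi_{k+1}-\Pi_k\|\le C_\gamma\varepsilon_k$, and by (3.11) we have $\varepsilon_kD_{k+1}\le C_\gamma E_k$. Therefore

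$$\|v_{k+1}-(v-Ku)\|\le C_\gamma E_k. \tag{3.16}$$

By (3.6),

$$\|v-Ku\|^2=\|v\|^2-2\gamma v^\top u+\gamma^2\|u\|^2+O(\gamma^2\|z\|\|u\|+\gamma^3\|u\|^2). \tag{3.17}$$

For small $\gamma$, (3.15) and Young's inequality bound the right side by $\|v\|^2-\gamma\Lambda^{-1}\|z\|^2+C\gamma\|b\|^2$. With $\|v\|\le\|z\|$ and (3.16), this proves (3.12).

Finally, $Vb=u+O(\|z\|)$, because $Vu=u$. Hence

$$b^\top V^\top Ku=\gamma\|u\|^2+O(\gamma\|z\|\|u\|+\gamma^2\|u\|^2).$$

Combining this with (3.15) and (3.17), we find for small $\gamma$

$$\begin{aligned}
b^\top(z-V^\top Ku)+\frac{\|v-Ku\|^2-\|v\|^2}{2\gamma}
&\le-\frac{\|z\|^2}\Lambda-\frac\gamma2\|u\|^2+C\gamma\|z\|\|u\|+C\gamma^2\|u\|^2\\
&\le-\frac{\|z\|^2}{2\Lambda}-\frac\gamma4\|u\|^2\ \le\ -c\gamma\|b\|^2 .
\end{aligned}$$

Adding the errors in (3.14) and (3.16) gives (3.13). □

The next lemma shows that the difference of the directions is controlled by the difference of the current iterates. In particular, distinct runs never merge. Put

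$$\theta=1-\frac\gamma{4\Lambda},\qquad F_j=\|\Delta g_j\|+h_{j-1},\qquad \Phi_k=\max_{0\le j\le k}\theta^{k-j}F_j .$$

**Lemma 3.6.** *For all $k$,*

$$D_k\le C_\gamma\Phi_k, \tag{3.18}$$

$$F_k\le3RX_k,\qquad \|\Delta x_{k+1}-\Delta x_k\|\le(1-\theta^{1/2})X_k,\qquad X_{k+1}\ge\theta^{1/2}X_k. \tag{3.19}$$

*Proof.* Fix $k$. Put $\bar F=\theta^{-k}\Phi_k$ and $S_i=\max_{j\le i}\theta^{-j}D_j$. Since $\theta\ge3/4$, we have for $i<k$

$$\theta^{-i}(\|\Delta g_{i+1}\|+E_i)\le C(\bar F+\varepsilon_iS_i).$$

Let $\bar\varepsilon>0$ be a number to be fixed shortly. Choose $k_0$ large and $\eta_0$ small, depending only on $m,\Lambda,\gamma,\bar\varepsilon$, so that $\varepsilon_i\le\bar\varepsilon$ for $i\ge k_0$. We have $D_0=\gamma F_0$ and $\|v_i\|\le D_i$. So finitely many applications of (3.11) give $S_i\le C_{\gamma,k_0}\bar F$ for $i\le\min\{k,k_0\}$.

If $k>k_0$, multiply (3.12) by $\theta^{-i-1}$ and iterate from $i=k_0$. The ratio $(1-\gamma/(2\Lambda))/\theta$ is less than one. Therefore

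$$\theta^{-i}\|v_i\|\le C_{\gamma,k_0}\bar F+C_\gamma\bar\varepsilon S_k\qquad(k_0\le i\le k).$$

Now (3.11) gives $S_k\le C_{\gamma,k_0}\bar F+C_\gamma\bar\varepsilon S_k$. The last constant $C_\gamma$ does not depend on $\bar\varepsilon$ or $k_0$. Taking $\bar\varepsilon=1/(2C_\gamma)$ proves (3.18).

We prove (3.19) by induction. Suppose that $X_{j+1}\ge\theta^{1/2}X_j$ for $j<k$. Then for $j\le k$,

$$F_j\le3RX_j\le3R\theta^{-(k-j)/2}X_k .$$

Thus $\Phi_k\le3RX_k$, and

$$\|\Delta x_{k+1}-\Delta x_k\|=\alpha D_k\le C_\gamma\eta X_k\le(1-\theta^{1/2})X_k$$

for small $\eta$. □

It remains to examine two runs near a strict saddle point.

**Lemma 3.7.** *Let $x^*\in\mathcal L$ be a strict saddle point. Let $S_-$ be the span of the eigenvectors of $\nabla^2f(x^*)$ with negative eigenvalues, and let $J$ be the orthogonal projector onto $S_-^\perp$. There are an open ball $U$ centered at $x^*$ and a number $\Theta>0$ with the following property. For every $N$ there is $N_1$ such that any two runs that lie in $U$ for all $k\ge N$ satisfy*

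$$\|\Delta x_k\|\le\Theta\|J\Delta x_k\|\qquad(k\ge N_1).$$

*Proof.* Let $G^*=\nabla^2f(x^*)$, and let $\nu\le L$ be the least modulus of its negative eigenvalues. Take $0<\kappa\le\nu/8$, to be reduced below. The constants $c_\gamma$ and $C_\gamma$ in this proof do not depend on $\kappa$ or $x^*$.

Choose $U$ so that $\|\nabla^2f-G^*\|\le\kappa$ and $M\|g\|\le\kappa$ on $U$. Put

$$G=G^*+\kappa I,\qquad Z(\xi)=\|G\xi\|+\kappa\|\xi\|,\qquad Z_k=Z(\Delta x_k).$$

The function $Z$ is a norm, and $\|G^*\xi\|\le Z(\xi)\le3L\|\xi\|$. For $j>N$,

$$\|\Delta g_j-G\Delta x_j\|\le2\kappa X_j,\qquad h_{j-1}\le3\kappa X_j,\qquad F_j\le5Z_j. \tag{3.20}$$

Choose $N_1>N+m$ so that $3R\theta^{(N_1-N)/2}\le\kappa$ and $\varepsilon_{k-1}\le C\eta/\gamma$ for $k\ge N_1$. This choice does not depend on the two runs. From now on $k\ge N_1$.

*Step 1: the memory is controlled by $Z_k$.* For $j\le N$, (3.19) gives $\theta^{k-j}F_j\le\kappa X_k\le Z_k$. For $N<j\le k$, we use $D_i\le C_\gamma\Phi_i\le C_\gamma\theta^{i-k}\Phi_k$ to get

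$$\theta^{k-j}Z_j\le Z_k+3L\alpha\,\theta^{k-j}\sum_{i=j}^{k-1}D_i\le Z_k+C_\gamma\eta\Phi_k .$$

Thus $\Phi_k\le5Z_k+C_\gamma\eta\Phi_k$, and so $\Phi_k\le10Z_k$ for small $\eta$. With (3.18)–(3.20), this gives

$$D_i\le C_\gamma Z_k\quad(k-m\le i\le k),\qquad E_{k-1}\le C_\gamma(\eta Z_k+\kappa X_k). \tag{3.21}$$

*Step 2: an indefinite energy.* Define

$$Q_k=\frac12\Delta x_k^\top G\Delta x_k+\frac\alpha{2\gamma}\|v_{k-1}\|^2 .$$

Since $\Delta x_{k+1}=\Delta x_k+\alpha\Delta d_k$,

$$\frac{Q_{k+1}-Q_k}\alpha=(G\Delta x_k)^\top\Delta d_k+\frac{\|v_k\|^2-\|v_{k-1}\|^2}{2\gamma}+\frac\alpha2\Delta d_k^\top G\Delta d_k .$$

Apply (3.13) at the index $k-1$, together with (3.20) and (3.21). The right side is then at most

$$-c\gamma\|\Delta g_k\|^2+C_\gamma(\eta Z_k+\kappa X_k)Z_k .$$

Moreover $\|\Delta g_k\|\ge Z_k-3\kappa X_k$, which implies $\|\Delta g_k\|^2\ge Z_k^2-6\kappa X_kZ_k$. For small $\eta$ we obtain

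$$Q_{k+1}-Q_k\le-\alpha Z_k(c_\gamma Z_k-C_\gamma\kappa X_k). \tag{3.22}$$

We now fix $\kappa$ so that the constants in (3.22) satisfy $C_\gamma\sqrt{\kappa/\nu}\le c_\gamma/2$.

*Step 3: the energy is nonnegative.* Suppose that $Q_k<0$. Every eigenvalue $\lambda$ of $G^*$ satisfies $-\lambda\le\lambda^2/\nu$. Hence

$$\kappa X_k^2<-\Delta x_k^\top G^*\Delta x_k\le Z_k^2/\nu .$$

In particular $\kappa X_k\le\sqrt{\kappa/\nu}\,Z_k$. Using (3.22) and $-Q_k\le LX_k^2$, we get

$$Q_{k+1}\le Q_k-\tfrac12c_\gamma\alpha\nu\kappa X_k^2\le\Big(1+\frac{c_\gamma\alpha\nu\kappa}{2L}\Big)Q_k .$$

The argument repeats at every later index, so $Q_j\to-\infty$. This is impossible, because both runs stay in the bounded set $U$. Hence $Q_k\ge0$ for all $k\ge N_1$.

*Step 4: conclusion.* By Step 3 and (3.21), $\Delta x_k$ lies in the closed cone on which

$$\Psi(\xi):=\tfrac12\xi^\top G\xi+C_\gamma\alpha Z(\xi)^2\ge0 .$$

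Let $\xi\in S_-$ be a unit vector and put $\beta=-\xi^\top G^*\xi\ge\nu$. Then

$$Z(\xi)^2\le2\|G^*\xi\|^2+8\kappa^2\le L(2\beta+8\kappa).$$

If $C_\gamma\eta\le1/8$, it follows that $\Psi(\xi)\le-\beta/4+3\kappa/2<0$. So the cone meets $S_-=\ker J$ only at the origin. By compactness, $\|J\xi\|$ has a positive lower bound on the unit vectors of the cone, which gives $\Theta$. □

We can now prove the main result.

**Theorem 3.1.** *There are positive thresholds $\gamma_0(m,\Lambda)$ and $\eta_0(m,\Lambda,\gamma,\delta)$ such that, under Assumptions 3.1 and 3.2, Algorithm 3.1 has the following properties.*

*(a) For every $x_0\in\mathcal L$ we have $\sum_k\|g_k\|^2<\infty$. If $f$ is real analytic, the whole sequence $\{x_k\}$ converges to a critical point.*

*(b) For $1\le j\le n$, the set of $x_0\in\mathcal L$ from which the iterates converge to a critical point of Morse index at least $j$ has Hausdorff dimension at most $n-j$. In particular, the starting points that lead to a strict saddle point have Lebesgue measure zero.*

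*(c) If $f$ is real analytic, then for almost every $x_0\in\mathcal L$ the iterates converge to a point $x^*$ with*

$$\nabla f(x^*)=0,\qquad \nabla^2f(x^*)\succeq0 .$$

*Proof.* Part (a) is a standard consequence of the uniform bounds on $H_k$. It is trivial if $g_0=0$. Otherwise Lemma 3.3 gives

$$f(x_k)-f(x_{k+1})\ge c_\gamma\delta\alpha\|g_k\|^2>0,\qquad \|s_k\|\le C\alpha\|g_k\|.$$

Summation proves the first assertion, and Theorem 2.1 proves the second.

For (b), let $x^*\in\mathcal L$ be a critical point of index at least $j$, and take $U$, $J$, $\Theta$ from Lemma 3.7. The range of $J$ has dimension at most $n-j$. Let $W_N$ be the set of non-critical $x_0\in\mathcal L$ whose iterates lie in $U$ for all $k\ge N$. For $x_0,x_0'\in W_N$, Lemmas 3.6 and 3.7 give

$$\|x_0-x_0'\|\le\theta^{-N_1/2}X_{N_1}\le\theta^{-N_1/2}\Theta\,\|Jx_{N_1}-Jx_{N_1}'\|.$$

So the map $x_0\mapsto Jx_{N_1}$ is injective on $W_N$ and has a Lipschitz inverse. Hence $W_N$ has Hausdorff dimension at most $n-j$.

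The same bound holds for the set of critical points in $U$. Indeed, the difference $\xi$ of two such points satisfies

$$\nu\|(I-J)\xi\|\le\|G^*\xi\|\le\kappa\|\xi\|,$$

and therefore $\|\xi\|\le2\|J\xi\|$.

By Lindelöf's theorem, countably many of the balls $U$ cover all critical points in $\mathcal L$ of index at least $j$. A run that converges to such a point either starts at a critical point in one of these balls, or starts in one of the corresponding sets $W_N$. A countable union of sets of dimension at most $n-j$ has dimension at most $n-j$. This proves (b), and (c) follows from (a) and (b). □

**Remark 3.1.** Assumption 3.2 can be met in two ways. One may take any $\bar C>\ell$ and then choose $H_0$ and $\tilde\alpha$ small. Alternatively, one may prescribe $\tilde\alpha$, for instance $\tilde\alpha=1$, fix $\Lambda=2$ and $\gamma\le\gamma_0(m,2)$, and then take $\bar C$ large.

### 3.4. Applications in computing eigenvalues

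Let $A$ be symmetric positive definite, and let $P$ be the orthogonal projector onto the eigenspace of its largest eigenvalue $\lambda_1$. This eigenvalue may be multiple. Lemmas 3.6 and 3.7 apply to any two runs, so we can compare a run with its mirror image. This identifies the exceptional starting points exactly.

**Theorem 3.2.** *Let $\bar\lambda\ge\lambda_1$. Apply Algorithm 3.1 to (1.3) with $\|x_0\|^2\le\bar\lambda$ and*

$$\mu=0,\quad \bar C\ge2\bar\lambda,\quad H_0=\frac\gamma{\bar C}I,\quad 0<\gamma\le\gamma_0(m,11),\quad \frac{36\,\tilde\alpha\bar\lambda}{\bar C}\le\eta_0(m,11,\gamma,\delta).$$

*If $Px_0\ne0$, then*

$$x_k\to\sqrt{\lambda_1}\,\frac{Px_0}{\|Px_0\|}\qquad\text{and}\qquad\|x_k\|^2\to\lambda_1,$$

*both R-linearly. If $Px_0=0$, then $Px_k=0$ for all $k$, and the limit is not a global minimizer.*

*Proof.* Take $\bar f=\bar\lambda^2/4$. Then $x_0\in\mathcal L$, and $\|x\|^2\le3\bar\lambda$ on $\mathcal L$. By (2.1) we may choose

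$$\ell=\bar\lambda,\qquad L=9\bar\lambda,\qquad M=6\sqrt{3\bar\lambda},\qquad \Gamma=3\bar\lambda\sqrt{3\bar\lambda}.$$

It follows that $(L+\bar C)/(\bar C-\ell)\le11$ and $\eta\le36\tilde\alpha\bar\lambda/\bar C$. By Theorem 3.1(a), the iterates converge to a critical point $x^*$.

The subspace $S=\operatorname{span}\{Px_0\}\oplus\ker P$ contains $x_0$ and is mapped into itself by $g$. Since $H_0$ is a multiple of $I$, induction shows that all iterates lie in $S$. This settles the case $Px_0=0$.

Let $Px_0\ne0$. If $x_0$ is critical, it is already the stated limit. Otherwise, start a second run at $x_0'=(I-2P)x_0$. The reflection $I-2P$ preserves $f$ and commutes with $H_0$. Hence

$$x_k'=(I-2P)x_k,\qquad \Delta x_k=2Px_k .$$

By (3.19), $\|Px_{k+1}-Px_k\|\le(1-\theta^{1/2})\|Px_k\|$. So every $Px_k$ is a positive multiple of $Px_0$.

Suppose that $x^*$ is not a global minimizer. Then $Px^*=0$ and $\|x^*\|^2<\lambda_1$, and both runs converge to $x^*$. By (2.1), $\nabla^2f(x^*)$ acts on the range of $P$ as the negative scalar $\|x^*\|^2-\lambda_1$. So $x^*$ is a strict saddle point and $J\Delta x_k=0$. Lemma 3.7 then gives $Px_k=0$ for large $k$, a contradiction. Therefore $x^*=\sqrt{\lambda_1}\,Px_0/\|Px_0\|$.

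On $S$, the Hessian at $x^*$ has the eigenvalue $2\lambda_1$ and the eigenvalues $\lambda_1-\lambda$, where $\lambda<\lambda_1$ is an eigenvalue of $A$. All of them are positive. Hence, on $S$ near $x^*$, the three quantities $f(x)-f(x^*)$, $\|g(x)\|^2$ and $\|x-x^*\|^2$ are comparable. The decrease estimate in the proof of Theorem 3.1(a) now gives Q-linear convergence of $f(x_k)$. This implies R-linear convergence of $x_k$ and of $\|x_k\|^2$. □

One may take $\bar\lambda=\|A\|_\infty$, the largest absolute row sum. No knowledge of a spectral gap is needed.

## 4. An example with positive exponent

Theorem 3.1 selects its parameters from the bounds $L,M,\Gamma,\ell$ alone. For $\mu\ge1$ no such selection is possible, even in one dimension.

**Proposition 4.1.** *Let $n=1$, let $\mu\ge1$ be an integer, and fix all other parameters of Algorithm 3.1 arbitrarily. For every $\omega>0$ there is a $C^\infty$ function that satisfies Assumption 3.1 with $L,M,\Gamma,\ell\le\omega$ and has the following property. From an open interval of starting points in $\mathcal L$, the algorithm stops after two steps at a non-degenerate local maximizer.*

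*Proof.* Put $\alpha=\tilde\alpha$, $h=\alpha H_0$ and $b=\alpha/(2\bar C)$. Let $\iota=1$ if $\mu=1$, and $\iota=0$ otherwise. Choose $\psi\in C^\infty(\mathbb R)$ with $\psi(x)=-x$ for large $|x|$ and

$$\psi(-b)=1,\qquad \psi'=\Big(\iota\bar C-\frac\alpha{|x|}\Big)\psi\ \text{ near }-b,\qquad \int_{-b}^0\psi>b,\qquad \psi(0)=0<\psi'(0).$$

Note that $\psi'(-b)<0$. For small $\epsilon>0$, the map $\xi(x)=x+h\epsilon\psi(x)$ is a diffeomorphism near $-b$. Define a function $a$ near $-b$ by

$$a(\xi(x))=\epsilon\psi(x)\,\frac{1+h\bar C(\epsilon\psi(x))^\mu}{1+\alpha h\epsilon\psi(x)/|\xi(x)|}. \tag{4.1}$$

The right side is smooth in $(x,\epsilon)$ and has the expansion $\epsilon\psi+\epsilon^2h\psi\psi'+O(\epsilon^3)$. The function $\epsilon\psi(\xi(x))$ has the same expansion. Thus $a-\epsilon\psi=O(\epsilon^3)$ in the $C^2$ norm on a fixed neighborhood of $-b$. Here the implied constants may depend on everything except $\epsilon$.

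Let $\chi$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac12,\frac12]$. Define $f$ by $f(0)=0$ and

$$-f'(x)=\epsilon\psi(x)+\chi\Big(\frac{x+b-h\epsilon}{h\epsilon}\Big)\big(a(x)-\epsilon\psi(x)\big).$$

Then $f'$, $f''$ and $f'''$ are $O(\epsilon)$ on bounded sets. The level set with $\bar f=f(-b)+\epsilon$ is bounded uniformly in $\epsilon$. So $L,M,\Gamma,\ell\le\omega$ for small $\epsilon$.

Let $x_0$ be close enough to $-b$ that the cutoff vanishes at $x_0$ and equals $1$ at $\xi(x_0)$. Put $a_0=\epsilon\psi(x_0)$. The first trial point is $x_1=\xi(x_0)$. It is accepted, because $-f'=a_0(1+O(\epsilon))$ on $[x_0,x_1]$.

Put $a_1=-f'(x_1)=a(x_1)$. Then $a_1<a_0$, since $\psi'(-b)<0$. By (1.2) and (4.1),

$$H_1^{-1}=\frac{\widehat y_0}{s_0}=\frac{a_0-a_1}{ha_0}+\bar Ca_0^\mu=\frac{\alpha a_1}{|x_1|}.$$

The next trial point is therefore $x_1+\alpha H_1a_1=0$. It is accepted for small $\epsilon$, because

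$$f(x_1)-f(0)=\epsilon\int_{-b}^0\psi+O(\epsilon^2)>\delta a_1|x_1| .$$

Finally, $f'(0)=0$ and $f''(0)=-\epsilon\psi'(0)<0$. □

## 5. Conclusions

Under Assumptions 3.1 and 3.2, the L-BFGS algorithm of [14] avoids strict saddle points from almost every starting point in the level set, for every memory size. For real analytic objectives this strengthens $\liminf\|g_k\|=0$ to convergence of almost every run to a second-order critical point. For the largest eigenvalue problem, in the same parameter range, the algorithm succeeds exactly when the starting vector has a nonzero component in the leading eigenspace, as the power method does.

The restriction $\mu=0$ is necessary for Theorem 3.1 in its stated form. We have not determined whether $\bar C>\ell$ can be relaxed, and we have not optimized the thresholds $\gamma_0$ and $\eta_0$. We also leave open whether, for the particular function (1.3), almost every run finds $\lambda_1$ when $\mu\ge1$ or when the line search backtracks.
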